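# Stability of Neural Networks on Manifolds to Non-Symmetric Relative Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold neural networks (MNNs) with frequency ratio threshold filters tolerate a relative perturbation $\mathcal L'=\mathcal L+E\mathcal L$ of the Laplace-Beltrami operator when $E$ is symmetric. In this paper, we determine what happens when it is not. Let $\|E\|\le\epsilon$ and $\alpha=\frac2\pi\arcsin\epsilon$. We first prove a sharp stability bound for filters of finite variation. We then show that, for a spectrum split into $M$ groups by a threshold $\gamma$, the worst-case error of a network with $L$ layers and $F$ features has exact order $F^{L-1}(\epsilon/\gamma+M^{L\alpha}-1)$. Hence a bound linear in $M$ survives the loss of symmetry precisely when $\epsilon\le\sin(\pi/2L)$. The factor $L$ in the exponent is caused by the pointwise nonlinearity. Explicit examples on tori attain this order.

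**Index Terms:** Deep neural networks, manifolds, stability analysis, relative perturbations, functional calculus

## 1. Introduction

Manifold neural networks (MNNs) alternate spectral filters of the Laplace-Beltrami operator $\mathcal L$ with pointwise nonlinearities. They model graph neural networks on large geometric graphs. Wang, Ruiz and Ribeiro [1] studied their response to relative perturbations $\mathcal L'=\mathcal L+E\mathcal L$. They split the spectrum into $M$ groups separated by a ratio $1+\gamma$ and introduced frequency ratio threshold (FRT) filters, which treat the eigenvalues of a group alike. Their stability bound is linear in $M$.

That analysis requires $E$ to be symmetric, which is restrictive. Non-reciprocal links need not give a symmetric $E$. Even when two graph Laplacians $\mathcal L$ and $\mathcal L'$ are both symmetric, $E$ can be symmetric only if it commutes with $\mathcal L$. Without symmetry the eigenvalues may become complex. The groups nevertheless stay apart, so FRT filters remain well defined. We ask how stable they are.

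The answer is a power law with exponent
$$\alpha=\frac2\pi\arcsin\epsilon,\qquad \|E\|\le\epsilon .$$
A filter with variation $V$ can amplify a signal by order $V^\alpha$ and no more, on every manifold (Theorem 1 and Proposition 2). For an $L$-layer FRT network the worst-case growth is $M^{L\alpha}$ (Theorem 2). The upper and lower bounds match uniformly as $\epsilon\to0$.

Relative perturbations of graphs were analyzed in [2], and the manifold analysis of [1] was developed further in [3]. In operator theory, McIntosh [4] and McIntosh and Yagi [5] showed that loss of self-adjointness can destroy square root estimates and the boundedness of the holomorphic functional calculus. The closest quantitative results we know are those of Vitse [6] and Schwenninger [7]. For an invertible sectorial operator $T$ of angle less than $\pi/2$ and a bounded holomorphic $h$, [7] gives $\|h(T)e^{-tT}\|=O(\log(1/t))$, with Hilbert space examples for every smaller power of the logarithm. For relative perturbations, Corollary 1 lowers this power from $1$ to $\alpha$, which is optimal. Our proofs borrow square functions from [8], and the passage from holomorphic to Lipschitz dependence as used in [9]. Our examples combine lacunary spectra, as in [4, 5], with classical Wiener-Hopf factorization [10] and the alternating signs used for the Kreiss matrix theorem [11].

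Section 2 fixes notation. Section 3 gives the stability bounds, Section 4 shows that they are attained, and Section 5 concludes. Theorem 1 is proved in the Appendix.

## 2. Preliminary definitions

We recall the signals, filters and networks to be analyzed.

### 2.1. Manifolds and manifold signals

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $d$. Signals are elements of $L^2(\mathcal M)$, which we complexify for spectral arguments. The operator $\mathcal L=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ and real orthonormal eigenfunctions $\phi_i$.

### 2.2. Manifold convolutions and manifold neural networks

The filter with frequency response $h$ is $h(\mathcal L)f=\sum_ih(\lambda_i)\langle f,\phi_i\rangle\phi_i$. An MNN with activation $\sigma$ computes
$$f_l^i=\sigma\Big(\sum_{j=1}^{F_{l-1}}h_l^{ij}(\mathcal L)f_{l-1}^j\Big),\qquad l=1,\dots,L .$$
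We take $F_0=F_L=1$ and $F_l=F$ otherwise. The output for the input $f$ is written $\Phi(H,\mathcal L,f)$, where $H$ collects the filters. In networks, all signals, responses and perturbations are real.

## 3. Stability of Manifold Neural Networks

We use the perturbation model of [1] without its symmetry requirement.

**Definition 1 (Relative perturbations).** A relative perturbation of size $\epsilon\in(0,1)$ is $\mathcal L'=(I+E)\mathcal L$, where $E$ is any bounded operator with $\|E\|\le\epsilon$. We put $\omega=\arcsin\epsilon$ and $\alpha=2\omega/\pi$, so that $2\epsilon/\pi\le\alpha\le\epsilon$.

To locate the perturbed spectrum, define for $0<\rho<1$
$$\Omega_\rho=\bigcup_{i\ge1}\{z:(1-\rho)\lambda_i<|z|<(1+\rho)\lambda_i,\ |\arg z|<\arcsin\rho\}.$$
This set contains the discs $|z-\lambda_i|<\rho\lambda_i$. For $z\notin\Omega_\rho\cup\{0\}$, the operator $K(z)=\mathcal L(z-\mathcal L)^{-1}$ therefore has norm at most $1/\rho$. If $\rho>\epsilon$, then
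$$(z-\mathcal L')^{-1}=(z-\mathcal L)^{-1}(I-EK(z))^{-1},\qquad z(z-\mathcal L)^{-1}=I+K(z).\tag{1}$$
Thus the spectrum of $\mathcal L'$ lies in $\Omega_\rho\cup\{0\}$, and the resolvent is $O(1/|z|)$ elsewhere. In particular, it has at most a simple pole at $0$, whose residue we call $\Pi'$.

### 3.1. FRT filters and filters of finite variation

**Definition 2 ($\gamma$-FRT filter).** A $\gamma$-separated spectrum is a partition of the eigenvalues into consecutive groups $\Lambda_1,\dots,\Lambda_M$ with $\min\Lambda_{k+1}>(1+\gamma)\max\Lambda_k$. A $\gamma$-FRT filter is a response with $|h|\le1$ that is constant on each group.

The definition in [1] also lets $h$ vary slightly within a group. Such a response must be extended to complex frequencies before it can be applied to $\mathcal L'$. The following class allows for this.

**Definition 3 (Variation).** Fix $0<\delta<1$. Let $h:\Omega_\delta\cup\{0\}\to\mathbb C$ be holomorphic on $\Omega_\delta$, with $|h|\le1$. Write $O_j=\{z\in\Omega_\delta:2^j\le|z|<2^{j+1}\}$. The variation of $h$ is
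$$V(h)=\inf\sum_{j\in\mathbb Z}\Big(|c_j-c_{j-1}|+\sup_{O_j}|h-c_j|\Big).$$
The infimum is over sequences with $|c_j|\le1$ that equal $h(0)$ for all sufficiently negative $j$ and a constant $c_\infty$ for all large $j$. A supremum over the empty set is $0$.

For $V(h)<\infty$ and $\epsilon<\rho<\delta$, the perturbed filter is given by the absolutely convergent integral
$$h(\mathcal L')=c_\infty I+(h(0)-c_\infty)\Pi'+\frac1{2\pi i}\int_{\partial\Omega_\rho}(h(z)-c_\infty)(z-\mathcal L')^{-1}dz.\tag{2}$$
This is the usual Riesz-Dunford calculus [12]. It is independent of $\rho$, linear and multiplicative, and it gives rational functions their usual meaning.

**Proposition 1.** *Let $\delta=\gamma/(2+\gamma)$. A $\gamma$-FRT filter with $M$ groups has a locally constant extension to $\Omega_\delta$ with $V(h)\le4(M-1)$.*

*Proof.* Since $(1+\delta)/(1-\delta)=1+\gamma$, different groups occupy disjoint annuli in $\Omega_\delta$. Extend $h$ as a step function of $|z|$ with $M-1$ jumps, each of size at most $2$, and let $c_j$ be its value at $2^j$. ∎

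For an FRT filter, (2) weights the Riesz projection of each perturbed group by the response on that group. If $\epsilon>\gamma/(2+\gamma)$, adjacent groups can collide, so this is the natural limit on $\epsilon$.

### 3.2. Manifold filter stability

**Theorem 1 (Filter stability).** *Let $0<q<1$ and $\epsilon\le q\delta$. For every filter of variation at most $V$,*
$$\|h(\mathcal L')-h(\mathcal L)\|\le C_q\Big(\frac\epsilon\delta+(2+V)^\alpha-1\Big),\tag{3}$$
*where $C_q$ depends only on $q$. The same holds when $\mathcal L$ is a positive semidefinite matrix.*

The proof is in the Appendix. For symmetric $E$, the operator $(I+E)^{1/2}$ conjugates $\mathcal L'$ to a self-adjoint operator. In that case $\|h(\mathcal L')\|\le\sqrt{(1+\epsilon)/(1-\epsilon)}$, whatever the variation. Unbounded amplification therefore requires asymmetry.

**Corollary 1.** *Let $\omega<\theta<\pi/2$. Let $h$ be holomorphic on $|\arg z|<\theta$, with $|h|\le1$ there and at $0$. With $C$ depending only on $\epsilon$ and $\theta$:*

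1. *On any manifold, $h_t(z)=h(z)e^{-tz}$ satisfies $\|h_t(\mathcal L')\|\le C\log^\alpha(2+1/(t\lambda_1))$ for all $t>0$.*
2. *If $\mathcal L$ is a positive semidefinite $n\times n$ matrix whose extreme nonzero eigenvalues have ratio $\kappa\ge1$, then $\|h(\mathcal L')\|\le C\min\{n,\log2\kappa\}^\alpha$.*

*The exponent $\alpha$ is optimal in $\log(1/t)$, in $n$ and in $\log\kappa$.*

*Proof.* Apply Theorem 1 with $\delta=\sin\theta$ and $q=\epsilon/\delta$. In the first case, let $c_j=h(0)$ before the first nonempty $O_j$ and $c_j=0$ from there on. Since $|e^{-tz}|\le e^{-t|z|\cos\theta}$, this gives $V(h_t)\le C\log(2+1/(t\lambda_1))$. In the second case, let $c_j=h(0)$ for all $j$. At most $C\min\{n,\log2\kappa\}$ of the sets $O_j$ are nonempty. Optimality is proved in Section 4.2. ∎

### 3.3. Manifold neural network stability

**Assumption 1.** The activation satisfies $\sigma(0)=0$ and $|\sigma(a)-\sigma(b)|\le|a-b|$.

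Fix a dimension $d\ge2$ and parameters $L,F,M,\gamma,\epsilon$. Define the worst-case error
$$\mathcal E=\sup\frac{\|\Phi(H,\mathcal L',f)-\Phi(H,\mathcal L,f)\|}{\|f\|}.$$
The supremum runs over $d$-dimensional manifolds, $\gamma$-separated partitions with at most $M$ groups, networks of FRT filters for that partition satisfying Assumption 1, perturbations of size $\epsilon$, and nonzero inputs.

**Theorem 2 (Neural network stability).** *Let $M\ge2$, $0<q<1$ and $\epsilon\le q\gamma/(2+\gamma)$. Then*
$$c_L\,F^{L-1}\Big(\frac\epsilon\gamma+M^{L\alpha}-1\Big)\le\mathcal E\le C_{q,L}\,F^{L-1}\Big(\frac\epsilon\gamma+M^{L\alpha}-1\Big),\tag{4}$$
*with positive constants depending only on their subscripts. The lower bound holds already on tori, with $\sigma(x)=|x|$.*

*Proof.* We prove the upper bound here and the lower bound in Section 4.3. For $\delta=\gamma/(2+\gamma)$ we have $\epsilon/\delta=2\epsilon/\gamma+\epsilon$. Moreover,
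$$(4M)^\alpha-1\le4(M^\alpha-1)+3\alpha,\qquad \frac{2\epsilon}\pi\le\alpha\le\frac{M^\alpha-1}{\log2}.$$
By Proposition 1 and Theorem 1, each filter therefore changes by at most $\tau=C_q(\epsilon/\gamma+M^\alpha-1)$.

The unperturbed features of layer $l\ge1$ have norm at most $x_l=F^{l-1}\|f\|$. Put $x_0=\|f\|$. The largest feature error $e_l$ in layer $l$ satisfies $e_0=0$ and
$$e_l\le F_{l-1}\big((1+\tau)e_{l-1}+\tau x_{l-1}\big).$$
Hence $e_L\le F^{L-1}((1+\tau)^L-1)\|f\|$. Since $\epsilon/\gamma<1$, we have $1+\tau\le C_qM^\alpha$ after enlarging the constant, and
$$(1+\tau)^L-1\le C_{q,L}\Big(\frac\epsilon\gamma+M^\alpha-1\Big)M^{(L-1)\alpha}\le C_{q,L}\Big(\frac\epsilon\gamma+M^{L\alpha}-1\Big).\qquad∎$$

In the range of Theorem 2, a bound linear in $M$ holds if and only if $L\alpha\le1$, that is, $\epsilon\le\sin(\pi/2L)$. For any fixed $\epsilon>0$, it fails in sufficiently deep networks.

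The nonlinearity is responsible for this failure. When $\sigma$ is the identity, the network is a sum of $F^{L-1}$ FRT filters. Its error is then at most $C_qF^{L-1}(\epsilon/\gamma+M^\alpha-1)\|f\|$ at every depth. A nonlinearity can instead return an amplified signal to the direction that the next layer amplifies.

## 4. Worst-case examples

We construct a finite matrix perturbation and then place it on manifolds.

### 4.1. A Toeplitz perturbation

Fix $n\ge2$. For real $p$, let $U_p$ be the $n\times n$ upper triangular Toeplitz matrix whose first row lists the first $n$ Taylor coefficients of
$$\Big(\frac{1+\zeta}{1-\zeta}\Big)^p=\exp\Big(2p\sum_{k\text{ odd}}\frac{\zeta^k}k\Big).$$
Let $D=\operatorname{diag}(1,-1,1,\dots)$. Then $U_pU_{p'}=U_{p+p'}$ and $DU_pD=U_{-p}$. For $p\ge0$ the entries of $U_p$ are nonnegative. Put
$$U=U_{\alpha/2},\qquad B=(\cos\omega)\,U^{-1}U^{\mathsf T}.$$

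Let $S=\operatorname{diag}(\mu_1,\dots,\mu_n)$ be positive, with $\mu_{k+1}/\mu_k\ge\varrho>1$, and let $r_k=\sqrt{\mu_k\mu_{k+1}}$. We use two filters. The *step filter* equals $(-1)^{k-1}$ for $r_{k-1}\le|z|<r_k$, where $r_0=0$ and $r_n=\infty$. The *all-pass filter* is $\prod_{k=1}^{n-1}(r_k-z)/(r_k+z)$.

**Lemma 1.** *The following statements hold.*

*(a) $\|B-I\|\le\epsilon$.*

*(b) If $\varrho\ge C_\epsilon n^4$, both filters satisfy $\|h(BS)-DU_\alpha\|+\|h(S)-D\|\le C_\epsilon n^3\varrho^{-1/2}$.*

*(c) For $0<p\le L$, the all-ones vector satisfies $\|(U_p-I)\mathbf 1\|\ge c_L(n^p-1)\|\mathbf 1\|$.*

*Proof.* (a) Identify $\mathbb C^n$ with the polynomials of degree less than $n$ in the Hardy space $H^2$ of the disc. Let $P_+$ be the orthogonal projection from $L^2$ of the circle onto $H^2$. The function $a=((1+\zeta)/(1-\zeta))^{\alpha/2}$ and its reciprocal lie in $H^2$, because $\alpha<1$. On the circle, $\arg a=\pm\omega/2$. Hence $b=(\cos\omega)\,a/\bar a$ satisfies $|b-1|=\sin\omega=\epsilon$ almost everywhere.

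Given $u\in\mathbb C^n$, set $v=(Uu)/(a\cos\omega)\in H^2$. Then
$$P_+(bv)=P_+\big((Uu)/\bar a\big)=U^{-1}Uu=u,$$
so $\|u-v\|\le\epsilon\|v\|$. The truncation of $v$ to degree less than $n$ is $v_0=(\cos\omega)^{-1}U^{-\mathsf T}Uu=B^{-1}u$. By orthogonality,
$$\|u-v_0\|^2+\|v-v_0\|^2\le\epsilon^2\|v_0\|^2+\epsilon^2\|v-v_0\|^2 .$$
Thus $\|(B-I)v_0\|\le\epsilon\|v_0\|$, and $v_0$ is arbitrary.

(b) Let $G=B^{-1}$, and let $\Pi_k$ project onto the first $k$ coordinates. By (a), $\|G\|\le(1-\epsilon)^{-1}$ and $\operatorname{Re}G\ge(1-\epsilon)/4$. For $|z|=r_k$, the first $k$ diagonal entries of $S/z$ have modulus at most $\varrho^{-1/2}$. The others have modulus at least $\varrho^{1/2}$. Block inversion gives
$$z(z-BS)^{-1}=(G-S/z)^{-1}G=(\Pi_kG\Pi_k)^{-1}\Pi_kG+O_\epsilon(\varrho^{-1/2}),$$
where the last inverse is taken on the range of $\Pi_k$. Since $G$ is a lower triangular matrix times $U$, the main term equals $U^{-1}\Pi_kU$.

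For the step filter, integrate over the circles $|z|=r_k$ to obtain the Riesz projections. This gives $h(BS)=U^{-1}DU+O_\epsilon(n\varrho^{-1/2})$.

For the all-pass filter, take $z=-r_k$. Since $\|U^{\pm1}\|\le\sqrt n\,\|a\|_{H^2}$, the $k$-th factor of $h(BS)$ is
$$U^{-1}\big(2\Pi_k-I+O_\epsilon(n\varrho^{-1/2})\big)U .$$
The matrices $2\Pi_k-I$ are unitary and their product is $D$. Hence $h(BS)=U^{-1}DU+O_\epsilon(n^3\varrho^{-1/2})$.

Finally, $U^{-1}DU=DU_\alpha$. The same argument with $B=U=I$ handles $h(S)$.

(c) Put $g_1=2p\sum_{k\text{ odd}}\zeta^k/k$ and $g_2=p\sum_{k\ge1}\zeta^k/k$. The number $\langle U_p\mathbf 1,\mathbf 1\rangle$ is the coefficient of $\zeta^{n-1}$ in $e^{g_1}(1-\zeta)^{-2}$. We have
$$e^{g_1}-e^{g_2}=p\log(1+\zeta)\int_0^1e^{sg_1+(1-s)g_2}\,ds .$$
Both the integral and $\log(1+\zeta)/(1-\zeta)$ have nonnegative Taylor coefficients. So $\langle U_p\mathbf 1,\mathbf 1\rangle$ is at least the coefficient of $\zeta^{n-1}$ in $(1-\zeta)^{-p-2}$, which is $nX$ with
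$$X=\prod_{j=2}^n(1+p/j).$$
It follows that $\|(U_p-I)\mathbf 1\|\ge(X-1)\|\mathbf 1\|$.

Now $X-1\ge p/2$, and $\log(1+x)\ge x-x^2/2$ gives $n^p\le e^{(1+L)p}X$. Therefore
$$n^p-1\le e^{(1+L)p}(X-1)+e^{(1+L)p}-1\le C_L(X-1).\qquad∎$$

### 4.2. Filters on an arbitrary manifold

**Proposition 2.** *Let $0<\epsilon<\delta<1$ and $n\ge2$. On every manifold there are a real perturbation of size $\epsilon$ and a rational filter with $V(h)\le14n$ such that*
$$\|h(\mathcal L')-h(\mathcal L)\|\ge c\,(n^\alpha-1),$$
*where $c>0$ is an absolute constant.*

*Proof.* Choose eigenvalues $\mu_1,\dots,\mu_n$ of $\mathcal L$ with large consecutive ratios, and one unit eigenfunction for each. Let $E=B-I$ on their span and $E=0$ on its orthogonal complement. For the all-pass filter, Lemma 1 gives the inequality once $\varrho$ is large enough.

It remains to bound the variation. Take $c_j=\prod_k\operatorname{sgn}(r_k-2^j)$, with $\operatorname{sgn}0=1$. Each factor of $h$ has modulus at most $1$ on the right half-plane. On $O_j$, the $k$-th factor differs from $\operatorname{sgn}(r_k-2^j)$ by at most $4\cdot2^j/r_k$ if $2^j\le r_k$, and by at most $2r_k/2^j$ otherwise. These errors sum over $j$ to at most $12$, and the jump contributes $2$. ∎

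To prove optimality in Corollary 1, let $n$ be large and choose $\mu_k\in[n^{8k},2n^{8k}]$, as Weyl's law allows. For the all-pass filter, Lemma 1 gives $\|h(BS)\|\ge cn^\alpha$, while $\log(\mu_n/\mu_1)=O(n\log n)$. For $t=1/\mu_n$ we have $\|e^{tBS}\|\le e^2$. Hence also $\|h_t(\mathcal L')\|\ge ce^{-2}n^\alpha$, with $\log(1/t)=O(n\log n)$. No exponent below $\alpha$ is compatible with these estimates.

### 4.3. Networks on tori

We need eigenfunctions on which the modulus acts coordinatewise.

**Lemma 2.** *Fix $d,n\ge2$. There are smooth metrics on the $d$-torus, indexed by small $t>0$, with $\lambda_k\asymp t^{-k}$ for $1\le k\le n$. They admit nonnegative unit-norm functions $u_1,\dots,u_n$ with disjoint supports such that $\|\phi_k-u_k\|\to0$ as $t\to0$, for suitable signs of the $\phi_k$.*

*Proof.* Constants in this proof depend on $n$. On $\mathbb R/(n+1)\mathbb Z$, choose a smooth density $m>0$ with mass $t^j$ on $J_j=[j-t^{n+1},j+t^{n+1}]$ for $0\le j\le n$, and mass at most $t^{n+1}$ elsewhere. On the product of this circle with $\mathbb T\times\mathbb T^{d-2}$, take the metric
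$$m(x)(dx^2+s^2dy^2)+s^2|dy'|^2 .$$
Choose $s$ so small that the nonconstant Fourier modes in $(y,y')$ have all eigenvalues above $t^{-n-1}$. On functions of $x$, the Rayleigh quotient is $\int u'^2/\int u^2m$.

Let $1\le k\le n+1$, and suppose $u$ vanishes at $0,\dots,k-1$. On $J_0,\dots,J_{k-1}$ we have $u^2\le t^{n+1}\int u'^2$. The rest of the circle has mass $O(t^k)$, and $u^2\le(n+1)\int u'^2$ there. The min-max principle gives $\lambda_k\ge ct^{-k}$.

For $0\le j\le n$, let $u_j$ be the normalized tent function centered at $j$ with half-width $1/3$. These functions have disjoint supports, and $u_j$ has energy $O(t^{-j})$. Hence $\lambda_k\le Ct^{-k}$ for $k\le n$. The squared distance from $u_j$ to the span of $\phi_0,\dots,\phi_j$ is at most $Ct^{-j}/\lambda_{j+1}=O(t)$. Since the $u_j$ are orthonormal, induction on $j$ gives $u_j=\pm\phi_j+o(1)$. ∎

*Proof of the lower bound in Theorem 2.* Apply Lemma 2 with $n=M$. For small $t$, cutting the spectrum after each of $\lambda_1,\dots,\lambda_{M-1}$ gives a $\gamma$-separated partition with $M$ groups. Let every filter equal $(-1)^{k-1}$ on the $k$-th group. Take $E=B-I$ on the span of $\phi_1,\dots,\phi_M$ and $E=0$ on its complement. Let $f=\sum_{k=1}^M\phi_k$ and $\sigma=|\cdot|$.

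As $t\to0$, Lemma 2 gives, for each fixed $y\in\mathbb R^M$,
$$\Big|\sum_k y_k\phi_k\Big|=\sum_k|y_k|\phi_k+o(1)\quad\text{in }L^2 .$$
The filters are bounded uniformly in $t$ by Theorem 1, so these errors remain $o(1)$ through the $L$ layers.

By Lemma 1(b), a perturbed filter followed by $\sigma$ sends a coefficient vector $y\ge0$ to $|DU_\alpha y|=U_\alpha y$, up to $o(1)$. An unperturbed filter followed by $\sigma$ sends it to $y$. Every layer after the first adds $F$ identical features. The limiting outputs thus have coefficients $F^{L-1}U_{L\alpha}\mathbf 1$ and $F^{L-1}\mathbf 1$. Lemma 1(c) gives
$$\mathcal E\ge c_LF^{L-1}(M^{L\alpha}-1).$$

If $\gamma\ge1$, this also dominates the term $\epsilon/\gamma$, up to a constant. If $\gamma<1$, take a flat rectangular torus whose two smallest distinct positive eigenvalues are $1$ and $1+2\gamma$, with unit eigenfunctions $\phi$ and $\phi'$. Let $E=\epsilon\langle\cdot,\phi'\rangle\phi$. Let $h$ equal $1$ on $\{0,1\}$ and $0$ on the rest of the spectrum. A $2\times2$ triangular computation gives
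$$h(\mathcal L)\phi'=0,\qquad h(\mathcal L')\phi'=-\frac{\epsilon(1+2\gamma)}{2\gamma}\,\phi .$$
Use the input $\phi'$, with $h$ in the first layer and the constant response $1$ in the others. Then $\mathcal E\ge F^{L-1}\epsilon/(2\gamma)$. Averaging the two lower bounds proves (4). ∎

## 5. Conclusions

We determined the worst-case order of the error of FRT networks under relative perturbations with no symmetry assumption. A filter with $M$ groups can amplify signals by order $M^{(2/\pi)\arcsin\epsilon}$, and pointwise nonlinearities can repeat this amplification in every layer. The same exponent governs holomorphic filters on every manifold and for positive semidefinite matrices. The extremal perturbations have finite rank, and we make no claim that they arise from a change of metric.

## Appendix: Proof of Theorem 1

Throughout, $C$ and $c$ denote positive constants that depend only on $q$. The argument applies unchanged to matrices.

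### A. An estimate on each octave

**Lemma 3.** *Let $g$ be holomorphic on $\Omega_\delta$, with $g(0)=0$ and $\sum_j\sup_{O_j}|g|<\infty$. Then $\|g(\mathcal L')\|\le C\sum_j\sup_{O_j}|g|$.*

*Proof.* Take $\rho=\sqrt q\,\delta$, so that $\epsilon/\rho\le\sqrt q$, and let $\Gamma_j=\partial\Omega_\rho\cap O_j$. The components of $\Omega_\rho$ are disjoint annular sectors with half-angle at most $\pi\rho/2$. In each, the ratio of outer to inner radius is at least $1+2\rho$.

Cut $2^j\le|z|<2^{j+1}$ into shells of width $\rho2^j$. Each shell meets at most two arcs of $\Gamma_j$, so it contains a part of $\Gamma_j$ of length at most $C\rho2^j$. By (1), every eigenvalue $\lambda$ of $\mathcal L$ and every $z\in\Gamma_j$ satisfy
$$|z-\lambda|\ge\max\{\rho2^{j-1},\big||z|-\lambda\big|\}.$$
Summing over shells, and then using $\lambda^2\le2|z|^2+2|z-\lambda|^2$, gives
$$\int_{\Gamma_j}\frac{|dz|}{|z-\lambda|^2}\le\frac C{\rho2^j},\qquad\int_{\Gamma_j}\frac{\lambda^2\,|dz|}{|z-\lambda|^2}\le\frac{C2^j}\rho.\tag{5}$$

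For unit vectors $u,v$, identity (1) also gives
$$\big|\langle((z-\mathcal L')^{-1}-(z-\mathcal L)^{-1})u,v\rangle\big|\le\frac\epsilon{1-\sqrt q}\,\|K(z)u\|\,\|(\bar z-\mathcal L)^{-1}v\| .$$
Expand $u$ and $v$ in eigenfunctions. By Cauchy-Schwarz and (5), the integral of the right side over $\Gamma_j$ is at most $C\epsilon/\rho\le C$. Insert this in (2), sum over $j$, and use $\|g(\mathcal L)\|\le\sup|g|$. ∎

### B. Interpolation from symmetric perturbations

Let $G=(I+E)^{-1}$. If $u=(I+E)v$, then $\langle Gu,u\rangle$ lies in the disc with center $\|v\|^2$ and radius $\epsilon\|v\|^2$. Its argument is therefore at most $\omega$ in modulus, and $\operatorname{Re}G\ge c$. Consequently
$$P=\frac12\Big(\frac{\operatorname{Re}G}{\cos\omega}+\frac{\operatorname{Im}G}{\sin\omega}\Big),\qquad Q=\frac12\Big(\frac{\operatorname{Re}G}{\cos\omega}-\frac{\operatorname{Im}G}{\sin\omega}\Big)$$
are positive semidefinite, and $P+Q\ge c$. For $\operatorname{Re}w>0$ and $r>0$, define
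$$G_w=wP+w^{-1}Q,\qquad R_r(w)=(G_w+\mathcal L/r)^{-1}.$$
We have $\operatorname{Re}G_w\ge c\min\{\operatorname{Re}w,\operatorname{Re}w^{-1}\}$. So $R_r(w)$ exists, is holomorphic in $w$, and has nonnegative real part. It is locally bounded in $w$, uniformly in $r$.

At $w_0=e^{i\omega}$ we have $G_{w_0}=G$, and thus
$$R_r(w_0)G=(I+\mathcal L'/r)^{-1},\qquad\|R_r(w_0)\|\le C.\tag{6}$$
For real $w>0$, the operator $\mathcal L_w=G_w^{-1/2}\mathcal LG_w^{-1/2}$ is self-adjoint and nonnegative, and
$$R_r(w)=G_w^{-1/2}(I+\mathcal L_w/r)^{-1}G_w^{-1/2},\qquad\|G_w^{-1}\|\le C(w+w^{-1}).\tag{7}$$

**Lemma 4.** *Let $\Xi(w)=\int\langle R_{r(s)}(w)u_s,v_s\rangle\,d\nu(s)$ for a positive measure $\nu$, and let $a,b>0$. Suppose that $\int\|u_s\|\|v_s\|\,d\nu\le b$, and that $|\Xi(w)|\le a\|G_w^{-1}\|$ for all $w>0$. Then $|\Xi(w_0)|\le Ca^{1-\alpha}b^\alpha$.*

*Proof.* Discard zero terms and rescale so that $\|u_s\|=\|v_s\|$. Polarization gives $\Xi=\sum_{k=0}^3i^k\Xi_k$, where
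$$\Xi_k(w)=\frac14\int\langle R_{r(s)}(w)(u_s+i^kv_s),\,u_s+i^kv_s\rangle\,d\nu .$$
Each $\Xi_k$ is holomorphic with nonnegative real part. Hence $|1+\Xi_k/b|\ge\max\{1,|\Xi_k|/b\}$. The function
$$\Psi(w)=\frac w{(1+w)^2}\,\Xi(w)\prod_{k=0}^3\Big(1+\frac{\Xi_k(w)}b\Big)^{-1}$$
is therefore holomorphic and bounded by $2b$ on the right half-plane. By the hypothesis and (7), it is bounded by $Ca$ on the positive axis.

Apply the three lines theorem to $\Psi(e^\zeta)$ on $0\le\operatorname{Im}\zeta\le\theta$, and let $\theta\uparrow\pi/2$. This gives $|\Psi(w_0)|\le(Ca)^{1-\alpha}(2b)^\alpha$. By (6), $|\Xi_k(w_0)|\le Cb$, so $|\Xi(w_0)|\le C|\Psi(w_0)|$. ∎

### C. Completion of the proof

Put $W=2+V$, and choose a sequence $(c_j)$ in Definition 3 whose sum is at most $W$. Let $u,v$ be unit vectors.

*Step 1: a rational approximation.* Put $d_j=c_{j-1}-c_j$ and $\varphi_j(z)=(1+2^{-j}z)^{-1}$. Define the finite sum
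$$h_0=c_\infty+\sum_jd_j\varphi_j .$$
Then $h_0(0)=h(0)$. For $x>0$, summation by parts gives $h_0(x)=\sum_jc_j(\varphi_{j+1}(x)-\varphi_j(x))$, which is a convex combination of the $c_j$. So $|h_0|\le1$ on $[0,\infty)$.

Apply Lemma 4 to $\Xi(w)=\sum_j\langle R_{2^j}(w)\,d_jGu,v\rangle$. We may take $b=CW$. By (7) and the spectral theorem for $\mathcal L_w$, we may take $a=C$. With (6), this yields
$$\|h_0(\mathcal L')\|\le CW^\alpha.\tag{8}$$

*Step 2: the remainder.* Let $g=h-h_0$ and $m_k=\sup_{O_k}|g|$. Since $c_k=c_\infty+\sum_{j>k}d_j$,
$$m_k\le\sup_{O_k}|h-c_k|+2\sum_j|d_j|\,2^{-|j-k|}.$$
Thus $m_k\le C$ and $\sum_km_k\le CW$. The weight $\eta(r)=\sum_km_k\min\{2^k/r,\,r/2^k\}$ therefore satisfies
$$\eta\le C,\qquad\int_0^\infty\eta(r)\frac{dr}r\le CW .$$

For $\operatorname{Re}z>0$, let
$$\psi_r(z)=\Big(1+\frac z{2r}\Big)^{-1}-\Big(1+\frac zr\Big)^{-1}=\frac{rz}{(r+z)(2r+z)}.$$
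Then $|\psi_r(z)|\le\min\{|z|/r,\,r/|z|\}$, and Lemma 3 gives $\|(g\psi_r)(\mathcal L')\|\le C\eta(r)$. By scaling and analytic continuation, $\int_0^\infty\psi_r(z)^3\,dr/r$ is a positive absolute constant $\beta$. Since $\sum_km_k<\infty$, Fubini's theorem applies in (2) and gives
$$\beta\,g(\mathcal L')=\int_0^\infty\psi_r(\mathcal L')\,(g\psi_r)(\mathcal L')\,\psi_r(\mathcal L')\,\frac{dr}r .$$
It follows that $|\langle g(\mathcal L')u,v\rangle|\le CNN_*$, where
$$N^2=\int_0^\infty\|\psi_r(\mathcal L')u\|^2\eta(r)\frac{dr}r,\qquad N_*^2=\int_0^\infty\|\psi_r(\mathcal L')^*v\|^2\eta(r)\frac{dr}r .$$
Both integrals are finite by (6).

To bound $N$, assume $N>0$, put $v_r=\psi_r(\mathcal L')u$, and define
$$\Xi(w)=\int_0^\infty\langle(R_{2r}(w)-R_r(w))Gu,\,v_r\rangle\,\eta(r)\frac{dr}r .$$
Then $\Xi(w_0)=N^2$. This function has the form required in Lemma 4, with $\nu$ carried by two copies of $(0,\infty)$. Cauchy-Schwarz allows $b=CW^{1/2}N$.

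For $w>0$, the spectral theorem gives $\int_0^\infty\|\psi_r(\mathcal L_w)y\|^2\,dr/r\le C\|y\|^2$ for every $y$. Together with (7) and $\eta\le C$, this allows $a=CN$. Lemma 4 now gives $N^2\le CNW^{\alpha/2}$, so $N\le CW^{\alpha/2}$.

Replacing the pair $(Gu,v_r)$ by $(G\psi_r(\mathcal L')^*v,\,v)$ gives $N_*\le CW^{\alpha/2}$ in the same way. Combining these bounds with (8),
$$\|h(\mathcal L')\|\le CW^\alpha.\tag{9}$$

*Step 3: the difference.* Let $\epsilon_*=\min\{q\delta,\,1/\log W\}$, and note that
$$W^\alpha-1\ge\frac2\pi\,\epsilon\log W.\tag{10}$$
If $\epsilon\ge\epsilon_*$, then $\epsilon/\delta+W^\alpha-1\ge c$, and (3) follows from (9).

Suppose $\epsilon<\epsilon_*$. By (1) and (2), the map
$$\zeta\mapsto h((I+\zeta E)\mathcal L)-h(\mathcal L)$$
is holomorphic on $|\zeta|<\epsilon_*/\epsilon$ and vanishes at $0$. Estimate (9) holds for complex perturbations. Applied with size $\epsilon_*$, it bounds this map by $CW^{\epsilon_*}+1\le C$. The Schwarz lemma at $\zeta=1$ gives
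$$\|h(\mathcal L')-h(\mathcal L)\|\le C\frac\epsilon{\epsilon_*}\le C\Big(\frac\epsilon\delta+\epsilon\log W\Big),$$
and (10) completes the proof of (3). ∎
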